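# FAST CONVERGENCE OF RAYLEIGH QUOTIENT ITERATION IS EXPONENTIALLY RARE FOR GAUSSIAN TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real and the unitary Rayleigh quotient iteration (RQI) from a uniformly random start, for a Gaussian symmetric tensor of fixed order $m$ and large dimension $n$. For $m\ge4$ we prove that, except with probability $e^{-cn}$, the first $cn^{m-3}$ iterates are pairwise almost orthogonal, and none has a residual appreciably smaller than that of a random vector. For $m=3$ we prove the residual bound for any fixed number of steps. Random restarts with runs of these lengths therefore need exponentially many trials to find a single eigenpair. The results persist under any fixed damping factor and under sufficiently accurate inexact solves. They also hold for the projective Newton method on Gaussian polynomial systems of degree $m-1$.

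**Key words.** Rayleigh quotient, Newton-Raphson, tensor eigenpair, global convergence, random tensor, random polynomial system.

**AMS subject classifications.** 65F15, 65H10, 15A69, 60B20

## 1. Introduction.

Consider a real symmetric tensor $\mathcal T$ of order $m$ and dimension $n$, and let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. For a unit vector $z\in\mathbb K^n$ put
$$F(z)=\mathcal T(I,z,\dots,z),\qquad J(z)=(m-1)\mathcal T(I,I,z,\dots,z),$$
$$\rho(z)=z^*F(z),\qquad \Pi_z=I-zz^*,\qquad R(z)=\Pi_zF(z).$$
Here $\rho$ is the Rayleigh quotient, and the eigenvectors are the zeros of the residual $R$. Nguyen [17] attaches two iterations to the vector Lagrangian $F(z)-\lambda z$:

- The *real RQI* solves $\Pi_z(J(z)-\rho(z))\eta=-R(z)$ for $\eta\perp z$, then normalizes $z+\eta$. It is the Riemannian Newton method on the sphere, and coincides with the algorithm O-NCM of Jaffe, Weiss and Nadler [13].
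- The *unitary RQI* [17, Algorithm 7.1] works on the complex unit sphere with the real multiplier $\operatorname{Re}\rho(z)$. We recall it in subsection 7.2.

Both converge quadratically near nondegenerate solutions, and both are run from random starting points. For small $n$ this works well enough to collect all $((m-1)^n-1)/(m-2)$ complex eigenpairs counted in [9]. Global convergence is left open in [13] and [17].

Earlier results point in different directions:

- For real symmetric matrices, RQI converges from almost every start (see [18]). For a polynomial in one variable, a small universal set of starts leads Newton's method to all roots [12].
- Iterations of this kind can fail on open sets of inputs. This is known for rational root finders [16], for RQI on real nonsymmetric matrices [3], and for the Ehrlich–Aberth method [10]. These results do not say how frequent failure is on typical inputs.
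- Continuation methods find one solution in polynomial average time for complex Gaussian polynomial systems [4], [14] and for complex Gaussian tensors without symmetry [8].

We show that in high dimension the rapid success familiar from matrices is exceptional. Let $\mathcal T$ be a standard Gaussian vector in the space of real symmetric tensors with the Frobenius norm. At a fixed or independent random point, $\|R\|^2$ has mean $n/m+O(1)$. Fix $m$ and $\varepsilon>0$, and let $n$ be large.

- If $m\ge4$, then with probability at least $1-e^{-cn}$, the first $cn^{m-3}$ iterates of either RQI from a uniform start all satisfy $\|R\|^2\ge(1-\varepsilon)n/m$. They are pairwise almost orthogonal and stay a fixed distance from every eigenvector (Theorem 6.1).
- If $m=3$, the residual and distance bounds hold for any fixed number of steps, with $c$ depending on that number (Theorem 6.2).
- If runs are cut off within these limits, the method of random restarts spends $e^{cn}$ runs per eigenpair found (Corollary 7.1).
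- The same bounds hold for Newton's method on Gaussian polynomial systems. In degree $d\ge3$ it makes no progress for $cn^{d-2}$ steps (Theorem 8.1).

We know of no earlier lower bounds of this kind for these iterations. Our statements are asymptotic in $n$, and they say nothing about iterates beyond the stated number of steps.

The difficulty is that a Newton step is governed by the smallest singular values of a matrix that depends on the whole history. We avoid following the step itself. Instead we show that no approximate null vector of this matrix lies in a given exceptional set, by comparing two determinants.

Several tools come from elsewhere. Conditioning a Gaussian input on the history of an iteration is the method of Bolthausen [7]. Wu and Zhou [21] used Gaussian conditioning to prove slow convergence of tensor power iteration in a different random model. Subag [20] controlled the Hessian spectrum of a Gaussian tensor uniformly over the sphere, as we do in section 4. The estimate of section 5 is a smoothed form of the Kac–Rice formula used in [2].

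Throughout, $m\ge3$, $\beta=\dim_{\mathbb R}\mathbb K$ and $N=\beta n$. We write $\sigma$ for the uniform probability on the unit sphere of $\mathbb K^n$, and $A^{+t}$ for the set of unit vectors within distance $t$ of $A$. Constants $C$ depend only on $m$ and on the parameter $h$ below. The dimension is always large in terms of all fixed parameters.

## 2. The RQI step as an approximate null vector.

We treat a class of steps that includes damping and inexact solves.

**Definition 2.1.** Let $0<h\le1$ and $\theta\ge0$. A unit vector $z'$ is an *$(h,\theta)$-successor* of the unit vector $z$ if it is a scalar multiple of $z+\omega\eta$, where $\eta\perp z$, $\omega\in\mathbb K$, and for some $\lambda\in\mathbb K$
$$|\omega|\ge h,\qquad |\lambda|\le|\rho(z)|/h,\qquad \|\Pi_z(J(z)-\lambda)\eta+R(z)\|\le\theta\|R(z)\|.$$
An *$(h,\theta)$-iteration* is a sequence of successors in which $z_{k+1}$ is a measurable function of $z_0,J(z_0),\dots,J(z_k)$ and of auxiliary randomness independent of $\mathcal T$. It may stop, for instance at a singular linear system.

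Since $J(z)z=(m-1)F(z)$, the matrix $J(z)$ determines $F(z)$ and $\rho(z)$. Section 7 checks that both RQIs are $(1,0)$-iterations.

Let $\|\mathcal T\|$ be the supremum of $|\mathcal T(x_1,\dots,x_m)|$ over complex unit vectors. A union bound over a $1/(2m)$-net in each argument gives a constant $C_0$ with
$$\mathbb P(\|\mathcal T\|>C_0\sqrt n)\le e^{-n}.$$
Put
$$G(z)=\sqrt{m(m-1)}\,\mathcal T(I,I,z,\dots,z)=\sqrt{m/(m-1)}\,J(z).$$
When $\|\mathcal T\|\le C_0\sqrt n$, the maps $\rho$, $R$ and $G$ are $C\sqrt n$-Lipschitz on the complex unit sphere, with the operator norm for $G$.

We call a unit vector $u$ *$(\vartheta,\kappa)$-null at $z$* if
$$\|\Pi_z(G(z)-\mu\sqrt n)u\|\le\vartheta\sqrt n\quad\text{for some }\mu\in\mathbb K\text{ with }|\mu|\le\kappa .$$

**Lemma 2.2.** *Assume $\|\mathcal T\|\le C_0\sqrt n$, and let $z'$ be an $(h,\theta)$-successor of $z$. There is a unit vector $u$ which is $\big(2mC_0\theta,\ 2|\rho(z)|/(h\sqrt n)\big)$-null at $z$ and satisfies*
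$$\|z'-u\|\le(4m/h)\,|z^*u|.\tag{2.1}$$

*Proof.* Let $y=\eta+z/(m-1)$ and $u=y/\|y\|$. Then
$$\Pi_z(J(z)-\lambda)y=\Pi_z(J(z)-\lambda)\eta+R(z),$$
and $\|y\|\ge1/(m-1)$. This gives the first claim.

Next, $|z^*u|=1/((m-1)\|y\|)$, and
$$\frac{z+\omega\eta}{\omega\|y\|}=u+\Big(\frac1\omega-\frac1{m-1}\Big)\frac z{\|y\|}.$$
The last term has norm at most $(2m/h)|z^*u|$. Normalizing at most doubles the distance to $u$. Multiplying $u$ by a suitable phase gives (2.1). ∎

## 3. Gaussian tensors and conditioning.

We use three standard facts. The first is the covariance formula
$$\mathbb E\,\mathcal T(a_1,\dots,a_m)\mathcal T(b_1,\dots,b_m)=\operatorname{per}(a_i^Tb_j)/m!.\tag{3.1}$$
The second is concentration on the sphere [15, Chapter 14]:
$$\sigma(A)\ge1/2\quad\Longrightarrow\quad 1-\sigma(A^{+t})\le2e^{-t^2n/2}.\tag{3.2}$$
For the third, let $Y$ be a $\mathbb K$-valued vector that is Gaussian as a real vector, with any mean. Let $\Sigma$ be $\beta$ times its real covariance matrix, which we call its *scaled covariance*. Then
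$$\mathbb E\,e^{-\beta\gamma\|Y\|^2/2}\le\det(I+\gamma\Sigma)^{-1/2}\qquad(\gamma>0).\tag{3.3}$$

For a subspace $E$ of real symmetric tensors, let $P$ be the orthogonal projection of $(\mathbb C^n)^{\otimes m}$ onto its complexification. We say a sigma-field $\mathcal F$ *reveals* $E$ if $E$ and $P\mathcal T$ are $\mathcal F$-measurable and, given $\mathcal F$, the tensor $\mathcal T-P\mathcal T$ is standard Gaussian in the orthogonal complement of $E$ among symmetric tensors.

For an iteration with $z_0$ independent of $\mathcal T$, let $\mathcal F_k$ be generated by $z_0$, the auxiliary randomness and $J(z_0),\dots,J(z_{k-1})$. The real and imaginary parts of the entries of these matrices are linear functionals of $\mathcal T$. Let $E_k$ be their span. Then
$$\dim E_k\le2kn^2,$$
and both $z_k$ and $E_{k+1}$ are $\mathcal F_k$-measurable. Orthogonal components of a Gaussian vector are independent, so by induction $\mathcal F_k$ reveals $E_k$. If the iteration stops, we keep its last point and reveal nothing further.

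We now measure how much $E$ says about a given point. For a tensor $\phi$ of order $m-i$, with $0\le i\le2$, define
$$[\phi]_i^2=n^{-i}\sum\|P(\phi\otimes e_{l_1}\otimes\dots\otimes e_{l_i})\|^2,$$
where each $e_l$ runs over an orthonormal basis. This seminorm is at most $\|\phi\|$, and is unchanged when the slots of $\phi$ are permuted. Write $z^{p,q}=z^{\otimes p}\otimes\bar z^{\otimes q}$ and set
$$a(z)=\max_{p+q+i=m-1}\ \max_{v\in\mathbb C^n,\,\|v\|\le1}[z^{p,q}\otimes v]_i,\qquad b(z)=\max_{p+q+i=m}[z^{p,q}]_i .$$
A unit vector $z$ is *$\delta$-typical for $E$* if
$$a(z)\le\delta,\qquad b(z)\le\delta^2,\qquad\text{and, when }\mathbb K=\mathbb C,\quad|z^Tz|\le\delta .$$
The square in the second condition is what will allow typicality to propagate.

**Lemma 3.1.** *Let $\delta$ be small and $\dim E\le\delta^3n^{m-1}$. There is a set $A$ with $\sigma(A)\ge3/4$ such that every vector of $A^{+\delta/(4m)}$ is $\delta$-typical for $E$.*

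*Proof.* Let $z$ be uniform, $\phi=z^{p,q}$ and $j=p+q$. Let $\phi_0$ be the part of $\phi$ supported on multi-indices with distinct entries. Then $\mathbb E\|\phi-\phi_0\|^2\le C/n$.

By sign symmetry, two entries of $\phi_0$ are uncorrelated unless their multi-indices are permutations of each other. Each entry has second moment at most $Cn^{-j}$. Hence $\mathbb E\,\phi_0\phi_0^*\preceq Cn^{-j}I$.

Bound the maximum over $v$ of $[\phi_0\otimes v]_i^2$ by the sum over a basis, and use $\operatorname{tr}P=\dim E$. We obtain
$$\mathbb E\,a^2\le C\frac{\dim E}{n^{m-1}}+\frac Cn,\qquad \mathbb E\,b^2\le C\frac{\dim E}{n^m}+\frac Cn .$$
For $\mathbb K=\mathbb C$ we also have $\mathbb E|z^Tz|^2\le C/n$.

Let $A$ be defined by $a\le\delta/4$, $b\le\delta^2/2$ and, in the complex case, $|z^Tz|\le\delta/4$. Markov's inequality gives $\sigma(A)\ge3/4$.

On the unit ball, $a$ is $m$-Lipschitz, and the local Lipschitz constant of $b$ at $z$ is at most $m\,a(z)$. Along a segment of length $\delta/(4m)$ starting in $A$ we thus have $a\le\delta/2$, so $b$ increases by at most $\delta^2/8$. The quantity $|z^Tz|$ increases by at most $\delta/(2m)$. ∎

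For unit vectors $z,y$, choose measurably real orthonormal vectors $e_1,\dots,e_{n-4}$ orthogonal to the real and imaginary parts of $z$ and $y$. Put
$$Y(y)=\big(e_l^TG(z)y\big)_{l\le n-4}.$$
For fixed $z$ and $y$, formula (3.1) shows that the entries are independent, with
$$\mathbb E|Y_l|^2=v:=1+(m-2)|z^*y|^2,$$
$$\mathbb E\,Y_l^2=w:=(y^Ty)(z^Tz)^{m-2}+(m-2)(z^Ty)^2(z^Tz)^{m-3}.\tag{3.4}$$
The scaled covariance $\Sigma(y)$ is therefore $vI$ if $\mathbb K=\mathbb R$. If $\mathbb K=\mathbb C$ it has eigenvalues $v\pm|w|$, each $n-4$ times.

If $\mathcal F$ reveals $E$ and $z$ is $\mathcal F$-measurable, the conditional scaled covariance is
$$\Sigma'(y)=\Sigma(y)-Q,\qquad 0\preceq Q\preceq\Sigma(y),\qquad\operatorname{tr}Q\le2m^2n\,[z^{\otimes(m-2)}\otimes y]_1^2.\tag{3.5}$$

**Lemma 3.2.** *Given $\varepsilon\in(0,1)$, for every sufficiently small $\delta$ there is $c>0$ with the following property. Suppose $\mathcal F$ reveals $E$ and $z$ is $\mathcal F$-measurable. Outside an event of probability $e^{-cn}$, if $z$ is $\delta$-typical for $E$ then*
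$$\|R(z)\|^2\ge(1-\varepsilon)n/m,\qquad|\rho(z)|\le\delta^{3/2}\sqrt n .$$

*Proof.* We have $m\|R(z)\|^2\ge\|Y(z)\|^2/(m-1)$. For typical $z$, (3.4) and (3.5) show that $\Sigma'(z)/(m-1)$ has norm at most $2$ and trace at least $N(1-\varepsilon/2)$. Apply (3.3) to $Y(z)/\sqrt{m-1}$ with $\gamma=\varepsilon/8$, and use $\log(1+\gamma x)\ge\gamma x-2\gamma^2$ on $[0,2]$. By Markov's inequality, the first bound fails with conditional probability at most $e^{-\varepsilon^2N/64}$.

For the second bound, fix a real tensor $\phi$. Conditioning the Gaussian moment generating function on $\mathcal F$ gives
$$\mathbb E\exp\big(\gamma\langle\mathcal T,P\phi\rangle-\gamma^2\|P\phi\|^2/2\big)=1 .$$
Consequently
$$\mathbb P\big(|\langle\mathcal T,P\phi\rangle|>x,\ \|P\phi\|\le\nu\big)\le2e^{-x^2/(2\nu^2)}.\tag{3.6}$$

Take a $\delta^2$-net of the sphere with at most $(3/\delta^2)^{2n}$ points. Apply (3.6) to the real and imaginary parts of $y^{m-1,1}$ for each net point $y$, with
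$$x=\delta^{3/2}\sqrt n/8,\qquad\nu=(m+1)\delta^2.$$
The total exceptional probability is at most $4(3/\delta^2)^{2n}e^{-n/(C\delta)}\le e^{-n}$.

Now let $y$ be a net point nearest to the typical vector $z$. It is $\mathcal F$-measurable, and $\|Py^{m-1,1}\|\le\nu$. So the conditional mean of $\rho(y)$ has modulus at most $2x$. The remainder is conditionally Gaussian with variance at most one, and exceeds $2x$ with probability at most $4e^{-x^2/2}$. Finally $|\rho(z)-\rho(y)|\le C\delta^2\sqrt n$ when $\|\mathcal T\|\le C_0\sqrt n$. ∎

## 4. Regularized determinants.

For an $n\times n$ matrix $A$ and $0<\alpha<1$, let
$$\Lambda_\alpha(A)=\tfrac1n\log\det(A^*A+\alpha^2I).$$

We need the following facts about the element
$$\mathbf x_\tau=\sqrt{(1+\tau)/2}\;\mathbf s_1+i\sqrt{(1-\tau)/2}\;\mathbf s_2,\qquad0\le\tau\le1,$$
where $\mathbf s_1,\mathbf s_2$ are free standard semicircular elements.

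- Independent normalized GOE matrices converge in joint distribution to $\mathbf s_1,\mathbf s_2$ [1, Chapter 5].
- For $\tau<1$, the Brown measure of $\mathbf x_\tau$ is uniform on the ellipse with semi-axes $1\pm\tau$ [6]. This means that $\operatorname{tr}\log|\mathbf x_\tau-\mu|^2$ is twice the logarithmic potential of that measure. Inside the ellipse it equals
$$-1+\frac{(\operatorname{Re}\mu)^2}{1+\tau}+\frac{(\operatorname{Im}\mu)^2}{1-\tau}.$$
For $\tau=1$ and $\mu\in[-2,2]$ it equals $-1+\mu^2/2$. By the minimum principle, it is at least $-1$ for all $\tau$ and $\mu$.
- The element $\mathbf x_\tau$ has the law of a circular element of variance $1-\tau$ plus a free semicircular element. So the symmetrized law of $|\mathbf x_\tau-\mu|$ is a free convolution with a semicircle law of variance $1-\tau$ [11, section 3]. Its density is at most $1/(\pi\sqrt{1-\tau})$ [5].

**Lemma 4.1.** *For fixed $\alpha$ there is an event $\Omega_\alpha$ of probability at least $1-2e^{-n}$ on which $\|\mathcal T\|\le C_0\sqrt n$ and the following hold for all unit $z\in\mathbb K^n$ and $\mu\in\mathbb K$.*

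1. *If $|\mu|\le1/2$, and also $|z^Tz|\le1/2$ when $\mathbb K=\mathbb C$, then $\Lambda_\alpha(G(z)/\sqrt n-\mu)\le-1+2|\mu|^2+4\alpha$.*
2. *If $|\mu|\le mC_0$, then $\Lambda_\alpha(G(z)/\sqrt n-\mu)\ge-1-\alpha$.*

*Proof.* Perturbation of singular values gives
$$|\Lambda_\alpha(A)-\Lambda_\alpha(A')|\le\|A-A'\|_F/(\alpha\sqrt n).\tag{4.1}$$

Fix $z$, and compress $G(z)$ to a real subspace of codimension two orthogonal to $\operatorname{Re}z$ and $\operatorname{Im}z$. The discarded entries have expected squared Frobenius norm $O(n)$, so the mean of $\Lambda_\alpha$ changes by $o(1)$. By (3.1), the compression is a phase times
$$\sqrt{(1+\tau)/2}\,X_1+i\sqrt{(1-\tau)/2}\,X_2,\qquad\tau=|z^Tz|^{m-2},$$
with independent GOE matrices $X_1,X_2$. Absorb the phase into $\mu$. The mean of $\Lambda_\alpha$ is then
$$\operatorname{tr}\log(|\mathbf x_\tau-\mu|^2+\alpha^2)+o(1).$$
By (4.1) and compactness, the error is uniform in $\tau$ and bounded $\mu$.

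The limit is at least $-1$. In the situation of part 1, the symmetrized singular value density is at most $\sqrt2/\pi$; in the real case this follows from the semicircle law itself. Since $\int_{\mathbb R}\log(1+\alpha^2/x^2)\,dx=2\pi\alpha$, the limit is then at most $-1+2|\mu|^2+3\alpha$.

By (4.1), $\Lambda_\alpha(G(z)/\sqrt n-\mu)$ is $m/(\alpha n)$-Lipschitz in $\mathcal T$. It therefore deviates from its mean by $\alpha/3$ with probability at most $2\exp(-\alpha^4n^2/(18m^2))$. This allows a union bound over a net of any fixed mesh in $(z,\mu)$, which has $e^{O(n)}$ points. The Lipschitz bound for $G$ extends the estimates to all points. ∎

## 5. Locating approximate null vectors.

In this section $0<r\le1/4$ and $s=r\alpha$. For a matrix $W$ put
$$K_W(y)=\exp\big(-\beta\|Wy\|^2/(2s^2)\big).$$
One approximate null vector forces this kernel to have a definite mass.

**Lemma 5.1.** *Assume $\Omega_\alpha$ holds, and let $z$ be a unit vector, with $|z^Tz|\le1/2$ if $\mathbb K=\mathbb C$. Let $W=\Pi_z(G(z)-\mu\sqrt n)$ with $|\mu|\le\kappa\le1/2$. If $u$ is a unit vector with $\|Wu\|\le\vartheta\sqrt n$, then*
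$$\int_{\|y-u\|\le2r}K_W(y)\,dy\ \ge\ \frac34\Big(\frac{2\pi e}N\Big)^{N/2}s^Ne^{-n(2\kappa^2+4\alpha+\vartheta^2/s^2)}.$$

*Proof.* The parallelogram law and the arithmetic-geometric mean inequality give
$$K_W(u+\xi)+K_W(u-\xi)\ge2K_W(u)K_W(\xi).$$
We have $K_W(u)\ge e^{-n\vartheta^2/s^2}$. Also
$$K_W(\xi)\ge e^{-N\xi^*M\xi/2},\qquad M=s^{-2}(W^*W/n+\alpha^2I)\succeq r^{-2}I.$$

The Gaussian on the right has integral $(2\pi/N)^{N/2}(\det M)^{-\beta/2}$. After normalization its second moment is at most $r^2$, so at least three quarters of its mass lies in $\|\xi\|\le2r$. Removing $\Pi_z$ can only increase $W^*W$. Part 1 of Lemma 4.1 now bounds $\det M$ and gives the result. ∎

**Proposition 5.2.** *Suppose $\mathcal F$ reveals $E$. Let the unit vector $z$ and the subset $S$ of the sphere be $\mathcal F$-measurable, with $|z^Tz|\le1/2$ if $\mathbb K=\mathbb C$. For $\kappa\le1/2$, let $\mathcal B$ be the event that some $u$ with $\{u\}^{+4r}\subset S$ is $(\vartheta,\kappa)$-null at $z$. Then*
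$$\mathbb P(\mathcal B\cap\Omega_\alpha\mid\mathcal F)\le\frac{C\sqrt n}{s^8}\,e^{n(2\kappa^2+4\alpha+\vartheta^2/s^2)}\int_S\det\big(\Sigma'(y)+\tfrac{s^2}4I\big)^{-1/2}d\sigma(y).$$

*Proof.* On $\mathcal B\cap\Omega_\alpha$, the ball in Lemma 5.1 lies in the shell $\{\ell y:\ y\in S,\ 1/2\le\ell\le2\}$. The vectors $e_l$ are orthogonal to both $z$ and $y$, so $\|Wy\|\ge\|Y(y)\|$ whatever the value of $\mu$. Hence the integral of
$$\exp\big(-\beta\ell^2\|Y(y)\|^2/(2s^2)\big)$$
over the shell is at least the lower bound of Lemma 5.1.

By (3.3), the conditional expectation of this integrand is at most
$$(s/\ell)^{N-4\beta}\det\big(\Sigma'(y)+\tfrac{s^2}4I\big)^{-1/2}.$$
Integrate in polar coordinates. The radial integral $\int_{1/2}^2\ell^{4\beta-1}d\ell$ is bounded, and the unit sphere has area at most $\sqrt N(2\pi e/N)^{N/2}$. Markov's inequality finishes the proof. ∎

## 6. Rayleigh quotient iteration from a random start.

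**Theorem 6.1.** *Fix $m\ge4$, $\mathbb K\in\{\mathbb R,\mathbb C\}$, $h\in(0,1]$ and $\varepsilon\in(0,1)$. There are $c,\theta>0$ such that the following holds for all large $n$. Let $\mathcal T$ be a real Gaussian symmetric tensor, and run any $(h,\theta)$-iteration from an independent uniform unit vector $z_0\in\mathbb K^n$. With probability at least $1-e^{-cn}$, every iterate $z_k$ with $k\le cn^{m-3}$ satisfies*
$$\|R(z_k)\|^2\ge(1-\varepsilon)\frac nm,\qquad|\rho(z_k)|\le\varepsilon\sqrt n,\tag{6.1}$$
*and also $|z_j^*z_k|\le\varepsilon$ for all $j<k$.*

**Theorem 6.2.** *Let $m=3$. Fix $\mathbb K,h,\varepsilon$ as above and an integer $k_*$. There are $c,\theta>0$ such that, for large $n$, the Gaussian tensor has the following property with probability at least $1-e^{-cn}$. Outside a set of starting vectors of measure $e^{-cn}$, every chain of at most $k_*$ $(h,\theta)$-successors satisfies (6.1) throughout.*

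Except with probability $e^{-n}$, the map $R$ is $C\sqrt n$-Lipschitz. So (6.1) also keeps the iterates a fixed distance away from every real or complex unit eigenvector.

*Proof of Theorem 6.1.* Let $\delta$ be small in terms of $m,h,\varepsilon$, and set
$$t=\frac{h\delta}{36m^2},\quad r=\frac t8,\quad\alpha=\delta^4,\quad s=r\alpha,\quad\kappa=\frac{2\delta^{3/2}}h,\quad\vartheta=s\delta^2,\quad\theta=\frac\vartheta{2mC_0}.$$
Consider $k\le\delta^3n^{m-3}/4$, so that $\dim E_{k+1}\le\delta^3n^{m-1}$. We show that if $z_k$ is $\delta$-typical for $E_k$ then, up to an exponentially small probability, $z_{k+1}$ is $\delta$-typical for $E_{k+1}$.

*The target set.* Take the set given by Lemma 3.1 for $E_{k+1}$, and remove all $y$ with $|z_j^*y|>\delta^2$ for some $j\le k$. This removes polynomially many sets of exponentially small measure. The remaining set $A$ is $\mathcal F_k$-measurable and has $\sigma(A)\ge1/2$. Let $S$ be the complement of $A^{+t/2}$. By (3.2),
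$$\sigma(S)\le2e^{-t^2n/8}.\tag{6.2}$$

*The effect of the history.* Suppose $z=z_k$ is $\delta$-typical for $E_k$. In this step the seminorms and $\Sigma'$ refer to $E_k$.

In the complex case, (3.4) and $m\ge4$ give $|w|\le\delta^2+m\delta|z^Ty|$. In both cases we therefore have $\frac12I\preceq\Sigma(y)\preceq2mI$ and
$$\log\det\Sigma(y)\ge-Cn(\delta^4+\delta^2|z^Ty|^2).$$

Put $s_1=s^2/(8m)$. Concavity gives $\log(s_1+1-q)\ge-q\log(1/s_1)$ for $0\le q\le1$. Apply this to the eigenvalues of $\Sigma^{-1/2}Q\Sigma^{-1/2}$. Since $\log(1/s_1)\le C\log(1/\delta)$, we get
$$\log\det\big(\Sigma'(y)+\tfrac{s^2}4I\big)\ge\log\det\Sigma(y)-C\log(1/\delta)\operatorname{tr}Q .$$

The Hermitian form $y\mapsto[z^{\otimes(m-2)}\otimes y]_1^2$ has norm at most $a(z)^2\le\delta^2$. Its trace is at most $n\,b(z)^2\le n\delta^4$. Combining these facts with (3.5),
$$\det\big(\Sigma'(y)+\tfrac{s^2}4I\big)^{-1/2}\le\exp(Cn\delta^4+n\,y^*My),$$
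where $M\succeq0$ does not depend on $y$ and satisfies
$$\|M\|\le C\delta^2\log(1/\delta)\le1/8,\qquad\operatorname{tr}M\le Cn\delta^4\log(1/\delta).$$

Write $y=g/\|g\|$ with $g$ standard Gaussian in $\mathbb K^n$. Jensen's inequality in the variable $\|g\|^2$ gives
$$\int e^{2n\,y^*My}d\sigma\le\mathbb E\,e^{2g^*Mg}\le e^{4\operatorname{tr}M}.$$
By Cauchy–Schwarz and (6.2), the integral in Proposition 5.2 is at most
$$2\exp\big(Cn\delta^4\log(1/\delta)-t^2n/16\big).$$

Every unit vector $u\notin A^{+t}$ has $\{u\}^{+4r}\subset S$. So the conditional probability that $\Omega_\alpha$ holds and some $(\vartheta,\kappa)$-null vector at $z_k$ lies outside $A^{+t}$ is at most
$$C\sqrt n\,s^{-8}\exp\big(n(C\delta^3-t^2/16)\big).\tag{6.3}$$
Since $t$ is a fixed multiple of $\delta$, this is exponentially small once $\delta$ is small.

*The next iterate.* Exclude the event in (6.3) and the exceptional event of Lemma 3.2, and assume $\Omega_\alpha$. Then $z_k$ satisfies (6.1), with $|\rho(z_k)|\le\delta^{3/2}\sqrt n$.

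The vector $u$ of Lemma 2.2 is therefore $(\vartheta,\kappa)$-null, and so $u\in A^{+t}$. In particular $|z_k^*u|\le\delta^2+t\le2t$. By (2.1), the distance from $z_{k+1}$ to $A$ is at most
$$t+8mt/h\le\delta/(4m).$$
Hence $z_{k+1}$ is $\delta$-typical for $E_{k+1}$, and $|z_j^*z_{k+1}|\le\delta$ for all $j\le k$.

Finally, $E_0=0$, so $z_0$ is typical except with exponentially small probability. A union bound over the polynomially many steps proves the theorem. ∎

For $m=3$, a single matrix $J(z)$ already exceeds the dimension allowed in Lemma 3.1. This reflects the identity
$$G(x)y=G(y)x,\tag{6.4}$$
which ties each step to the one before. We use that identity to follow the iteration backwards.

**Lemma 6.3.** *Let $m=3$, $\gamma>0$ and $0<r\le1/4$. There is $\vartheta>0$ such that the following holds for all Borel sets $B$ simultaneously, with probability at least $1-4e^{-n}$. Let $B^-$ be the set of unit vectors $x$, with $|x^Tx|\le1/2$ if $\mathbb K=\mathbb C$, at which some $u\in B$ is $(\vartheta,0)$-null. Then $\sigma(B^-)\le e^{\gamma n}\sigma(B^{+4r})$.*

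*Proof.* Take $\alpha$ small and $s=r\alpha$, and work on $\Omega_\alpha\cap\Omega_{s\alpha/2}$. Put $V=(2\pi e/N)^{N/2}$. Let $\mathcal I$ be the integral of $K_{\Pi_xG(x)}(\ell y)$ over $x\sim\sigma$ and over the shell $\{\ell y:\ y\in B^{+4r},\ 1/2\le\ell\le2\}$. Lemma 5.1 gives
$$\mathcal I\ge\tfrac34Vs^Ne^{-n(4\alpha+\vartheta^2/s^2)}\sigma(B^-).$$

For an upper bound we integrate over $x$ first. Fix $\ell,y$ and put $s'=s/\ell$. By (6.4),
$$\|\Pi_xG(x)y\|=\min_{|\mu|\le mC_0}\|(G(y)-\mu\sqrt n)x\|.$$
Take an $(s'/\sqrt n)$-net of these $\mu$, with at most $Cn/s^2$ points. By Pythagoras, the kernel is at most $e\sum_\mu k_\mu(x)$, where
$$k_\mu(x)=\exp\big(-\beta\|(G(y)-\mu\sqrt n)x\|^2/(2s'^2)\big).$$

Each $k_\mu$ decreases along rays. If $v_N$ is the volume of the unit ball, it follows that
$$\int k_\mu\,d\sigma\le\frac{e^{N\alpha^2/2}}{v_N}\int_{\mathbb K^n}k_\mu(x)e^{-N\alpha^2\|x\|^2/2}dx\le\frac V{v_N}s'^Ne^{2\alpha n}.$$
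The last step evaluates the Gaussian integral and uses part 2 of Lemma 4.1, together with $s'\alpha\ge s\alpha/2$.

The sphere has area $Nv_N$, so integration over the shell gives
$$\mathcal I\le Cn^2s^{-2}Vs^Ne^{2\alpha n}\sigma(B^{+4r}).$$
Now choose $\alpha$, and then $\vartheta$, so that $6\alpha+\vartheta^2/s^2<\gamma$. ∎

**Lemma 6.4.** *Let $m=3$ and $0<t\le1$. There is $\vartheta>0$ such that, except with exponentially small probability, the set of $x$ admitting a $(\vartheta,0)$-null vector $u$ with $|x^*u|>t$ has exponentially small measure.*

*Proof.* Fix $x$, and apply Proposition 5.2 with $E=0$, $r=t/8$ and $S=\{y:|x^*y|>t/2\}$. We have $\sigma(S)\le2e^{-t^2n/C}$. In the real case the determinant is at least one.

In the complex case we may assume $|x^Tx|\le s^2/4$, which excludes an exponentially small set of $x$. Put $q=|x^Ty|^2$. By (3.4), $|w|\le q+s^2/4$, so
$$\det\big(\Sigma(y)+\tfrac{s^2}4I\big)\ge(1-q)^{n-4}.$$
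The variable $q$ has density $(n-1)(1-q)^{n-2}$. By Cauchy–Schwarz, the integral in Proposition 5.2 is at most $\sqrt{n\,\sigma(S)}$.

Choosing $\alpha$ and then $\vartheta$ small makes the probability exponentially small, uniformly in $x$. Integrate over $x$ and apply Markov's inequality. ∎

*Proof of Theorem 6.2.* Let $B_0$ be the set of unit vectors violating (6.1). Let $B_j(\theta)$ be the set from which some chain of at most $j$ successors reaches $B_0$. These sets are semialgebraic and increase with $\theta$. We prove by induction that there are $t_j\in(0,1]$ and $\theta_j,c_j>0$ with
$$\sigma\big(B_j(\theta_j)^{+t_j}\big)\le e^{-c_jn}\quad\text{with probability at least }1-e^{-c_jn}.$$
We may assume $\|\mathcal T\|\le C_0\sqrt n$ throughout.

For small $t_0$, every vector of $B_0^{+t_0}$ violates (6.1) with $\varepsilon/2$ in place of $\varepsilon$. The case $j=0$ follows from Lemma 3.2, applied with $E=0$ and a uniform $z$, and Markov's inequality.

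Assume the claim for $j$, and put $t=ht_j/(16m)$. Choose $\vartheta$ small enough for Lemma 6.4 with this $t$, and for Lemma 6.3 with $\gamma=c_j/2$ and $r=t_j/8$. For a small $\delta>0$, let $Z$ be the union of three sets: the set in Lemma 6.4, the set $|\rho|>\delta\sqrt n$ and, if $\mathbb K=\mathbb C$, the set $|x^Tx|>1/2$. Except with exponentially small probability, $Z$ has exponentially small measure.

Let $\tilde x\notin Z$ be within $t_{j+1}$ of a vector $x$ that has an $(h,\theta_{j+1})$-successor $x'\in B_j(\theta_j)$. The vector $u$ given by Lemma 2.2 satisfies
$$\|\Pi_{\tilde x}G(\tilde x)u\|\le C(\theta_{j+1}+\delta+t_{j+1})\sqrt n.$$
Choose $\delta$, $\theta_{j+1}\le\theta_j$ and $t_{j+1}\le\min(t,t_0)$ so that this is at most $\vartheta\sqrt n$.

Since $\tilde x\notin Z$, we have $|\tilde x^*u|\le t$, and hence $|x^*u|\le2t$. Then (2.1) gives $\|x'-u\|\le t_j/2$. We have shown that
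$$B_{j+1}(\theta_{j+1})^{+t_{j+1}}\subset B_0^{+t_0}\ \cup\ Z\ \cup\ \big(B_j(\theta_j)^{+t_j/2}\big)^-.$$
By Lemma 6.3, the last set has measure at most $e^{-c_jn/2}$. This completes the induction. ∎

## 7. Examples.

### 7.1. Real tensor eigenpairs.

The real RQI is the case $\lambda=\rho(z)$, $\omega=1$, $\theta=0$ of Definition 2.1. A fixed damping factor corresponds to $\omega=h$.

For the undamped iteration, the exponential order of the probability in Theorem 6.1 is optimal. Write $\mathcal T=\xi z_0^{\otimes m}+\mathcal T'$, where $\xi$ is standard normal and independent of $\mathcal T'$. For a large constant $L$, the event
$$\xi\ge L\sqrt n,\qquad\|\mathcal T'\|\le2C_0\sqrt n$$
has probability at least $e^{-L^2n}$.

On this event the projected Hessian is within $\xi/2$ of $-\xi I$ throughout a fixed ball around $z_0$. So $\|\eta\|\le2\|R(z)\|/\xi$ there. Taylor's formula gives $\|R(z')\|\le C\xi\|\eta\|^2$ for the next iterate. Since $\|R(z_0)\|/\xi\le2C_0/L$, the iteration converges quadratically.

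### 7.2. Complex tensor eigenpairs.

The unitary RQI sets $\lambda=\operatorname{Re}\rho(z)$ and computes an increment $\chi$ with
$$(J(z)-\lambda)\chi=-F(z)+\lambda_*z,\qquad\lambda_*\in\mathbb R,\qquad\operatorname{Re}z^*\chi=0 .$$
It then normalizes $z+\chi$.

Write $\chi=i\gamma z+\chi_\perp$ with $\gamma$ real and $\chi_\perp\perp z$. Applying $\Pi_z$ gives
$$\Pi_z(J(z)-\lambda)\chi_\perp=-(1+i(m-1)\gamma)R(z).$$
Thus $\eta=\chi_\perp/(1+i(m-1)\gamma)$ solves the equation of Definition 2.1 exactly, and
$$z+\chi=(1+i\gamma)(z+\omega\eta),\qquad\omega=\frac{1+i(m-1)\gamma}{1+i\gamma}.$$
Since $|\omega|\ge1$, the unitary RQI is a $(1,0)$-iteration.

### 7.3. Random restarts.

Call a run *successful* if one of its iterates has $\|R\|^2<n/(2m)$. This asks much less than convergence.

**Corollary 7.1.** *Run the real or unitary RQI on a Gaussian symmetric tensor of fixed order $m$, from independent uniform starts. Cut off each run after $cn^{m-3}$ steps if $m\ge4$, or after a fixed number of steps if $m=3$. For a suitable $c>0$ and large $n$, with probability at least $1-e^{-cn}$ over $\mathcal T$, each run succeeds with conditional probability at most $e^{-cn}$. For such a tensor, the expected number of runs needed for $D$ successes is at least $De^{cn}$.*

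*Proof.* Take $\varepsilon=1/2$ in Theorems 6.1 and 6.2. For $m\ge4$, apply Markov's inequality to the conditional probability of success. Given $\mathcal T$, the runs are independent. ∎

Each run of the enumeration in [17] contributes at most one eigenpair and its conjugate. With the cutoffs above, the expected number of runs thus exceeds the number of eigenpairs by an exponential factor.

## 8. Newton's method for polynomial systems.

Let $f=(f_1,\dots,f_{n-1})$ consist of independent Kostlan forms of degree $d$ in $n$ variables over $\mathbb K$. Each $f_l$ is standard Gaussian for the Bombieri–Weyl norm, normalized by $\mathbb E|f_l(z)|^2=\|z\|^{2d}$. The projective Newton method [19] solves $Df(z)\eta=-f(z)$ for $\eta\perp z$ and normalizes $z+\eta$.

**Theorem 8.1.** *Fix $d\ge3$, $h\in(0,1]$ and $\varepsilon\in(0,1)$. Run projective Newton with damping factor $h$ on a real or complex Kostlan system, from an independent uniform start. There is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$,*
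$$\|f(z_k)\|^2\ge(1-\varepsilon)n\qquad\text{for all }k\le cn^{d-2}.$$
*For $d=2$ the same holds for all $k\le k_*$, where $k_*$ is any fixed integer and $c$ depends on it.*

*Proof.* Put $m=d+1$ and write $f(z)=\mathcal T(z,\dots,z,I)$. Now $\mathcal T$ is standard Gaussian over $\mathbb K$ among tensors that are symmetric in the first $d$ slots and vanish when the last index is $n$.

In sections 2–6, take $R=f$, $J=Df$ and $G=Df/\sqrt d$, each completed by a zero row. Omit the output projection $\Pi_z$, set $\rho=\lambda=\mu=0$, and drop all conditions on $z^Tz$. The arguments use the model only at the following places.

- Euler's identity gives $Df(z)(\eta+z/d)=0$. Lemma 2.2 follows as before.
- The entries of $Df(z_j)$, $j<k$, span a $\mathbb K$-linear space of functionals of dimension at most $kn^2$. In $a$ and $b$ we keep only the terms with $i\ge1$ and $q=0$. They involve only the symmetric slots, so Lemma 3.1 is unchanged. The other terms were needed only to bound $\rho$.
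- Take for $Y(y)$ the first $n-4$ entries of $G(z)y$. They are independent, with variance $1+(m-2)|z^*y|^2$, and circular if $\mathbb K=\mathbb C$. Thus $\Sigma(y)=vI$, and (3.5) holds. Since $\|f(z)\|^2\ge\|Y(z)\|^2/d$, Lemma 3.2 gives the residual bound $(1-\varepsilon)n$.
- Apart from its zero row, $G(z)$ restricted to $z^\perp$ is a square matrix of independent standard Gaussians. Its normalized singular values follow the quarter-circle law, which is the law of $|\mathbf x_0|$. So Lemma 4.1 holds at $\mu=0$, the only value needed.
- For $d=2$, the identity (6.4) holds. Lemma 6.3 then needs no net in $\mu$.

The proofs of Theorems 6.1 and 6.2 now apply. ∎

Since $d$ is arbitrary, no polynomial in $n$ and $d$ bounds the typical number of Newton steps from a random start. On the same complex Gaussian inputs, the continuation method of [14] needs $O(n^4d^2)$ steps on average.

Each step reveals about $n^2$ of the roughly $n^m$ random coefficients, so an argument that relies on unrevealed coefficients cannot go beyond order $n^{m-2}$ steps. Whether a single uninterrupted run takes exponentially many steps remains open.
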